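# Transfer Learning from an Adaptive Bandit Agent: Sharp Causal Bounds and Regret from a Single Log

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit agent often inherits the log of another agent whose sensors it lacks. Existing methods reduce this log to a table of action–reward frequencies and derive causal bounds from the table. This ignores that the source was itself adapting. We study a single ordered log written by an arbitrary adaptive source. The setting is a Bernoulli bandit with i.i.d. hidden contexts, means in $(0,1)$ and a unique best arm.

We first find the sharp causal bounds, in which frequencies are replaced by limits superior of one-step forecasts. We then prove a regret lower bound for every target that is consistent against all sources. One algorithm meets this bound up to $o(\log T)$ and an arbitrarily small perturbation of the program defining it. It needs a known horizon and a countable library that approximates the forecasts, and we do not claim that it is efficient.

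The value of a log turns out to depend on how predictable its actions are. To first order, the log of a deterministic program without sensors is worth all the experiments it contains, even if the target knows neither the program nor that it was unconfounded. The log of standard Thompson sampling is worth nothing, however long it is. Finally, for general sequential environments with unrestricted hidden confounding, we characterize the evidence that one trajectory gives against a candidate model.

## CCS Concepts

**•Computing methodologies → Causal reasoning and diagnostics; Sequential decision making;**

## Keywords

Causal Inference; Transfer Learning; Multi-Armed Bandits; Partial Identification

## 1. INTRODUCTION

A target agent would like to avoid repeating the exploration that a source agent has already done. If the source acted on information missing from its log, the logged averages are confounded, and reusing them can cause linear regret.

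Zhang and Bareinboim [24] showed that such a log can still help. In their first canonical task, a contextual agent's experience is summarized by a distribution $P(x,y)$. This gives the natural bounds [19] on each arm's mean, which are then used to clip a bandit algorithm. Later work refined the use of such bounds [22] and carried them to sequential problems [25, 1]; see [5] for an overview. This line of work describes the source by a fixed observational distribution.

A bandit agent, however, changes its policy as it runs. A good one explores in only $O(\log n)$ of its $n$ rounds, so its exploration vanishes from $P(x,y)$. Work on watching a learner [13, 21] does use these rounds, but it assumes that the source is a learner of a specified kind, with no round-by-round confounding. We ask what the ordered log is worth when nothing is assumed about the source.

Several of our ingredients are known:

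- An earlier decision has been used as an instrument for a later one [6], and the constraints imposed by a given instrument are understood [4, 23].
- Our bets use least favorable distributions for capacities [12] and information projections [11]. Related tests appear in the study of incomplete econometric models [9, 15].
- Limits superior of forecasts appear, for a single binary sequence, in the theory of imprecise randomness [20].
- Our regret program and the design of our algorithm follow [10, 18, 8].

To our knowledge, the following results are new.

1. We find the sharp identified set for one infinite log of an arbitrary source (Theorem 1).
2. We bound the best regret of a consistent target from above and below by arbitrarily small perturbations of one program (Theorems 2 and 3). The lower bound holds for every source. The upper bound needs forecasts that can be approximated from a countable library, and this condition cannot be dropped.
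3. We solve the program for sources that have no sensor, unknown to the target (Theorem 4). We also compare two learners that do use a hidden sensor (Theorem 5). In each setting, logs with asymptotically equal tables have very different values.
4. We give a finite-sample counterpart for MDPs, POMDPs and other sequential environments under unrestricted confounding (Theorem 6).

## 2. PRELIMINARIES

### 2.1 Multi-Armed Bandits

There are $K\ge2$ arms with rewards in $\{0,1\}$. A *response type* $R\in\{0,1\}^K$ lists the reward that each arm would give in a round. An *environment* is a law of $R$, and $\mu_a(\nu')$ is the mean of arm $a$ in environment $\nu'$. An environment is *regular* if all its means lie in $(0,1)$.

The true environment $\nu$ is assumed regular, and $\mu_a=\mu_a(\nu)$. For regret rates we also assume a unique best arm $a^*$, with mean $\mu^*$ and gaps $\Delta_a=\mu^*-\mu_a$. We write $KL$ for relative entropy and $kl$ for its Bernoulli version. Without a log, the optimal regret is $(c^*+o(1))\log T$ [17, 7], where

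$$c^*=\sum_{a\ne a^*}\frac{\Delta_a}{kl(\mu_a,\mu^*)}.$$

### 2.2 Structural Causal Model

In round $t$, nature draws $R_t\sim\nu$ independently of everything earlier. A *source* then chooses $X_t$ by any randomized rule, which may depend on $R_t$ and on the whole past. This includes every contextual learner whose contexts $U_t$ make the pairs $(U_t,R_t)$ i.i.d. The log records only

$$O_t=(X_t,R_t(X_t))\in\Omega=\{1,\dots,K\}\times\{0,1\}.$$

Let $C(\nu')$ be the set of laws of $(X,R(X))$ over all pairs $(X,R)$ with $R\sim\nu'$. For $A\subseteq\Omega$, put

$$c_{\nu'}(A)=\nu'\{(a,R(a))\in A\text{ for some }a\}.$$

This is linear in $\nu'$. Artstein's theorem [2] states that a law $Q$ belongs to $C(\nu')$ if and only if $Q(A)\le c_{\nu'}(A)$ for all $A$. The *price* of a function $f:\Omega\to[0,\infty)$ is

$$\pi_{\nu'}(f)=\max_{Q\in C(\nu')}\mathbb E_Qf=\mathbb E_{\nu'}\max_af(a,R(a))=\int_0^\infty c_{\nu'}(\{f>s\})\,ds. \tag{1}$$

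A *target* knows its horizon $T$ and receives $O_1,\dots,O_n$, where $n=n(T)$ is any fixed sequence. It then plays $T$ fresh rounds without a sensor. Its regret is $\mathrm{Reg}_T=\sum_a\Delta_a\mathbb E[N_a(T)]$, where $N_a(T)$ counts its own pulls.

DEFINITION 1 (SAFETY). *A target is safe if $\mathrm{Reg}_T=o(T^\alpha)$ for every $\alpha>0$, every environment and every source.*

This is the usual consistency requirement. Here it rules out severe negative transfer.

## 3. TRANSFER LEARNING WITH THE PAST AS AN INSTRUMENT

Consider a source that repeats its arm after a win and consults its sensor after a loss. Its table is confounded, and the bounds from a table can never eliminate an arm [24]. Yet each round following a win is an unconfounded experiment, and the target can check this from the log. If every arm wins infinitely often, all the means are identified.

To state the general principle, define the *forecast* $P_t$ as the conditional law of $O_t$ given $O_1,\dots,O_{t-1}$. On histories of probability zero, take any element of $C(\nu)$.

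LEMMA 1. *Every source has $P_t\in C(\nu)$. Conversely, any functions $Q_t$ of the past log with values in $C(\nu')$ are the forecasts of some source in $\nu'$.*

PROOF. Given the past log, $R_t$ still has law $\nu$. For the converse, choose a coupling of $(X,R)$ that realizes $Q_t$, and draw $X_t$ from its conditional law given $R=R_t$. □

Thus every history acts as one value of an instrument. We measure the conflict between the log and a candidate $\nu'$ by

$$I_n(\nu')=\sum_{t\le n}d(P_t,\nu'),\qquad d(P,\nu')=\min_{Q\in C(\nu')}KL(P\|Q).$$

## 4. THE CHALLENGES OF AN UNKNOWN SOURCE

The target cannot evaluate $I_n$. It does not know the forecasts, and each history occurs only once. It must search for useful summaries of the past and account for that search.

An *instrument* is a function from finite logs to a finite set. A *library* is a countable set of instruments containing a constant one. A *bet* consists of an instrument in the library and, for each of its values, a positive rational function on $\Omega$.

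Enumerate the bets as $j=1,2,\dots$, starting with the bet that always uses $f\equiv1$. Let $f^j_t$ be the function that bet $j$ selects after $t-1$ rounds. The *evidence* against $\nu'$ is

$$E_n(\nu')=\log\sum_{j\ge1}2^{-j}\prod_{t\le n}\frac{f^j_t(O_t)}{\pi_{\nu'}(f^j_t)}\ \ge\ -\log2 .$$

By Lemma 1 and (1), $e^{E_n(\nu)}$ is a nonnegative supermartingale starting at $1$, whatever the source does. Evidence against the true environment is therefore almost surely bounded.

DEFINITION 2 (FORECASTABILITY). *A source in $\nu$ is forecastable if, for every $\delta>0$, there are an instrument $z$ in the library and a map $g$ such that, almost surely, $\|P_t-g(z(O_1,\dots,O_{t-1}))\|\le\delta$ for all but finitely many $t$.*

The map $g$ may depend on $\nu$, and the target knows neither $z$ nor $g$. The constant instrument covers every fixed policy, and hence the setting of [24]. The library of all computable instruments covers every source whose forecasts can be computed to any fixed accuracy. It also covers, for arbitrary real means, every source without a sensor whose action probabilities are computable from the log: take $z$ to be those probabilities rounded to a grid. Any single source is covered by the library of its own rounded forecasts.

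## 5. PRIOR EXPERIENCE AS BOUNDS

Define the random polytope

$$\Theta=\{\nu':c_{\nu'}(A)\ge\bar p(A)\text{ for all }A\subseteq\Omega\},\qquad\bar p(A)=\limsup_{t\to\infty}P_t(A).$$

THEOREM 1 (SHARP BOUNDS). *Let $\nu$ be regular and let the source be arbitrary.*

*(a) Almost surely $\nu\in\Theta$. In particular, $\bar p(a,1)\le\mu_a\le1-\bar p(a,0)$.*

*(b) If the source is forecastable, then for each $\nu'$ we have $E_n(\nu')\to\infty$ almost surely on the event $\{\nu'\notin\Theta\}$.*

*(c) Fix $\nu'$ and $\eta\in(0,1)$, and let $\sigma=(1-\eta)\nu'+\eta\nu$. If an event $H$ of the infinite log has probability zero under every source in $\sigma$, then $\mathbb P(H,\ \nu'\in\Theta)=0$.*

For a forecastable source, then, everything outside $\Theta$ is refuted. Arbitrarily close to each point of $\Theta$ lies an environment that no error-free test refutes. When $P_t$ is constant, part (a) is Theorem 2 of [24].

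The proof uses three lemmas, which also drive the regret analysis. For an environment $\sigma$ and $\gamma>0$, let

$$D(\sigma,\gamma)=\{\nu':c_{\nu'}(A)\le c_\sigma(A)-\gamma\text{ whenever }c_\sigma(A)<c_\nu(A)\}.$$

The first lemma shows that every member of this set is at least as easy to refute as $\sigma$.

LEMMA 2. *Let $\sigma$ be regular, let $P\in C(\nu)$, and let $Q$ attain $d(P,\sigma)$. Put $f=P/Q$, with $f=0$ where $P=0$. Then $f\le\Gamma_\sigma:=\max_{a,y}1/\sigma(R(a)=y)$. Moreover, every $\nu'\in D(\sigma,\gamma)$ satisfies*

$$\pi_{\nu'}(f)\le1-\gamma(\max f-1), \tag{2}$$

$$d(P,\nu')\ge d(P,\sigma),\qquad kl(\mu_a,\mu_a(\nu'))\ge kl(\mu_a,\mu_a(\sigma))\ \text{ for all }a. \tag{3}$$

PROOF. Uniformly random play gives a strictly positive element of $C(\sigma)$. Hence $d(P,\sigma)$ is finite, and $Q>0$ wherever $P>0$.

First-order optimality in the direction of $Q'\in C(\sigma)$ gives $\mathbb E_{Q'}f\le1=\mathbb E_Qf$. Thus $\pi_\sigma(f)=1$ and $\max f\ge1$. By (1), $f\le\Gamma_\sigma$.

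Let $A_s=\{f>s\}$. We have $Q(A_s)\le c_\sigma(A_s)$. Both sides are right-continuous step functions of $s$ with integral $1$, so they are equal for all $s\ge0$. There are two cases.

- Suppose $1\le s<\max f$. Then $c_\sigma(A_s)=Q(A_s)<P(A_s)\le c_\nu(A_s)$, so $c_{\nu'}(A_s)\le c_\sigma(A_s)-\gamma$.
- Suppose $s<1$. Either $c_\sigma(A_s)=Q(A_s)=1$, or $P(A_s^c)\le sQ(A_s^c)<Q(A_s^c)$ and again $c_\sigma(A_s)<c_\nu(A_s)$. Either way, $c_{\nu'}(A_s)\le c_\sigma(A_s)$.

Integrating over $s$ gives (2). For $Q'\in C(\nu')$, Jensen's inequality now gives

$$KL(P\|Q')\ge\mathbb E_P\log f-\log\mathbb E_{Q'}f\ge d(P,\sigma).$$

Finally, apply the definition of $D$ to $\{(a,1)\}$ and $\{(a,0)\}$. It shows that $\mu_a(\sigma)$ lies between $\mu_a$ and $\mu_a(\nu')$, which completes (3). □

The log can be arbitrarily long, so $I_n$ can be arbitrarily steep and an ordinary net of environments is inadequate. The next lemma provides a finite family that works for every $n$.

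LEMMA 3. *Fix $\eta\in(0,1)$. For each $\nu_0$, the environment $\sigma=(1-\eta)\nu_0+\eta\nu$ is regular, and $D(\sigma,\gamma)$ is a neighborhood of $\nu_0$ for small $\gamma$. Hence any compact set $\mathcal A$ of environments is covered by the interiors of finitely many sets $D(\sigma_i,\gamma)$, where each $\sigma_i$ has this form with $\nu_0\in\mathcal A$.*

PROOF. Regularity is inherited from $\nu$. If $c_\sigma(A)<c_\nu(A)$, linearity gives $c_{\nu_0}(A)<c_\sigma(A)$. These finitely many strict inequalities persist, with a margin, near $\nu_0$. Take a finite subcover and the smallest margin. □

The third lemma shows that not knowing the source costs only a bounded amount of evidence.

LEMMA 4. *Let the source be forecastable, $\sigma$ regular and $\gamma>0$. There is an almost surely finite random variable $B$ such that $E_n(\nu')\ge I_n(\sigma)-B$ for all $n$ and all $\nu'\in D(\sigma,\gamma)$.*

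PROOF. Assume $D(\sigma,\gamma)$ is nonempty. Let $\bar\pi(f)$ be the supremum of $\pi_{\nu'}(f)$ over this set; it is continuous in $f$. Put

$$G(P,f)=\mathbb E_P\log f-\log\bar\pi(f)-d(P,\sigma),$$

and let $\mathcal P$ be the closure of $C(\nu)\setminus C(\sigma)$.

*Step 1: each $P\in\mathcal P$ has a positive rational $f$ with $G(P,f)>0$.* If $d(P,\sigma)>0$, the function in Lemma 2 has $\max f>1$, so (2) gives $G(P,f)>0$.

If $d(P,\sigma)=0$, then $P$ is a limit of points of $C(\nu)$ that violate one fixed constraint of $C(\sigma)$. The corresponding set $A$ has $c_\sigma(A)<c_\nu(A)$ and $P(A)\ge c_\sigma(A)$. For $f=1+\lambda\mathbf 1_A$ and small $\lambda>0$,

$$G(P,f)\ge c_\sigma(A)\log(1+\lambda)-\lambda(c_\sigma(A)-\gamma)>0.$$

In both cases, raising $f$ slightly makes it positive and rational and keeps the inequality.

*Step 2: one bet works for all forecasts.* The function $d(\cdot,\sigma)$ is the infimum of the continuous functions $KL(\cdot\|Q)$ over strictly positive $Q\in C(\sigma)$. Hence $G(\cdot,f)$ is lower semicontinuous for positive $f$.

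By compactness, there are $\kappa>0$ and finitely many $f_i$ whose open sets $\{G(\cdot,f_i)>\kappa\}$ cover $\mathcal P$. Add the relatively open set $C(\nu)\setminus\mathcal P$, where $d(\cdot,\sigma)=0$, and give it the function $f\equiv1$.

Choose $\delta$ so that every subset of $C(\nu)$ of diameter at most $2\delta$ lies in one member of this cover. Take $z$ and $g$ from Definition 2. To each value $v$ of $z$, assign the function of a member containing all points of $C(\nu)$ within $\delta$ of $g(v)$. This defines a bet $j$.

*Step 3: its losses are bounded.* The variables

$$\xi_t=\log f^j_t(O_t)-\log\bar\pi(f^j_t)-d(P_t,\sigma)$$

are uniformly bounded, because $d(P_t,\sigma)\le\log\Gamma_\sigma$. Call a round accurate if the inequality in Definition 2 holds. Accuracy is determined by the past.

On an accurate round, either $\xi_t$ is identically zero or its conditional mean exceeds $\kappa$. For small $\lambda>0$, the process $\exp(-\lambda\sum\xi_t)$, summed over accurate rounds, is therefore a nonnegative supermartingale. It is almost surely bounded.

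Only finitely many rounds are inaccurate, so $\inf_n\sum_{t\le n}\xi_t>-\infty$. The lemma follows from $E_n(\nu')\ge I_n(\sigma)+\sum_{t\le n}\xi_t-j\log2$. □

PROOF (**of Theorem 1**). Part (a) follows from Lemma 1.

For (b), let $\sigma_k=(1-1/k)\nu'+\nu/k$ for $k\ge2$. By Lemmas 3 and 4, almost surely $E_n(\nu')-I_n(\sigma_k)$ is bounded below for each $k$. If $\nu'\notin\Theta$, then $c_{\sigma_k}(A)<\bar p(A)$ for some $A$ and $k$. Pinsker's inequality gives $\limsup_td(P_t,\sigma_k)>0$, so $I_n(\sigma_k)\to\infty$.

For (c), work on the event $\{\nu'\in\Theta\}$. If $c_{\nu'}(A)\ge c_\nu(A)$, then $P_t(A)\le c_\sigma(A)$ for all $t$. Otherwise $\bar p(A)\le c_{\nu'}(A)<c_\sigma(A)$. Hence $P_t\in C(\sigma)$ for all large $t$.

Let $Q_t$ attain $d(P_t,\sigma)$. By Lemma 1, these are the forecasts of a source in $\sigma$, whose log has some law $\mathbb Q$. On our event, the likelihood ratio $\prod_{t\le n}P_t(O_t)/Q_t(O_t)$ is eventually constant and finite. The restriction of $\mathbb P$ to the set where this ratio is bounded is absolutely continuous with respect to $\mathbb Q$. Since $\mathbb Q(H)=0$, part (c) follows. □

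## 6. MULTI-ARMED BANDITS WITH CAUSAL EVIDENCE

We now turn evidence into regret. Write $L=\log T$ and $\varepsilon_0=\min\{1-\mu^*,\min_{a\ne a^*}\Delta_a\}$. For $|\varepsilon|<\varepsilon_0$, define the confusing environments

$$\mathcal A_\varepsilon=\Big\{\nu':\mu_{a^*}(\nu')=\mu^*,\ \max_{a\ne a^*}\mu_a(\nu')\ge\mu^*+\varepsilon\Big\}.$$

Let $V_T(\varepsilon)$ be the infimum of $\sum_{a\ne a^*}\Delta_aN_a$ over real $N_a\ge0$ subject to

$$I_n(\nu')+\sum_{a\ne a^*}N_a\,kl(\mu_a,\mu_a(\nu'))\ge(1-\varepsilon)L\quad\text{for all }\nu'\in\mathcal A_\varepsilon, \tag{4}$$

with $0\cdot\infty=0$. This value depends on the log and is nonincreasing in $\varepsilon$. The allocation $N_a=(1-\varepsilon)L/kl(\mu_a,\mu^*+\varepsilon)$ is always feasible, so $V_T(\varepsilon)=O(L)$ uniformly over logs.

The algorithm uses $E_n$ in place of $I_n$. For an arm $b$, a vector of means $p$ and an allocation $N$, let

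$$S_b(p,N)=\inf\Big\{E_n(\nu')+\sum_aN_a\,kl(p_a,\mu_a(\nu')):b\text{ is not optimal in }\nu'\Big\}.$$

**Algorithm 1: Test and commit with causal evidence**

**Input:** the log, a library and $T$. Set $m=\lceil L^{1/2}\rceil$ and $M=\lceil L^{1.1}\rceil$.

1. Pull each arm $m$ times. Let $\hat\mu$ be the sample means, and let $b$ maximize $\hat\mu_a$.
2. Choose $N\in\{m,\dots,M\}^K$ to minimize $\sum_a(\hat\mu_b-\hat\mu_a)N_a$ subject to $S_b(\hat\mu,N)\ge L+L^{0.95}$. If there is no such $N$, go to step 4.
3. Pull each arm $a$ another $N_a$ times, and let $\bar\mu$ be the means of these new samples. If $S_b(\bar\mu,N)\ge L+K\log(M+1)$, play $b$ until the end.
4. Otherwise run UCB1 [3] from scratch.

THEOREM 2 (UPPER BOUND). *Algorithm 1 is safe. If $\nu$ is regular with a unique best arm, then $\mathrm{Reg}_T\le(c^*+o(1))\log T$ for every source. If the source is also forecastable, then for every $\varepsilon\in(0,\varepsilon_0)$,*

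$$\mathrm{Reg}_T\le\mathbb E\,V_T(-\varepsilon)+o(\log T).$$

PROOF. *Safety.* Here the environment is arbitrary. Given the log and step 1, each possible value $x$ of $\bar\mu_a$ has probability at most $e^{-N_akl(x,\mu_a)}$. There are at most $M+1$ such values. Therefore

$$e^{E_n(\nu)}\prod_a\frac{e^{N_akl(\bar\mu_a,\mu_a)}}{M+1},$$

taken as zero if step 3 is skipped, has mean at most $1$. Committing to a suboptimal arm requires it to be at least $T$. Wrong commitments thus cost at most $1$ in expectation.

UCB1 has regret $O(L)$ in every environment [3]. Hence $\mathrm{Reg}_T\le K(m+M)+O(L)$, which proves safety.

*The good event.* Let $\delta=L^{-1/5}$, and let $\mathcal G$ be the event that all sample means computed in steps 1 and 3 are within $\delta$ of the truth. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le4Ke^{-2L^{0.1}}$. By the preceding bounds, $\mathcal G^c$ contributes $O(1)$ to the regret. On $\mathcal G$, for large $T$, we have $b=a^*$; write $S=S_{a^*}$.

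Let $p,p'$ be within $\delta$ of $\mu$. Replacing $p_a$ by $p'_a$ changes the cross-entropy with any $q\in[0,1]$ by a factor $1+O(\delta)$, and changes the entropy by $O(\delta)$. So, for a constant $C$,

$$kl(p'_a,q)\ge(1-C\delta)kl(p_a,q)-C\delta.$$

Since $E_n\ge-\log2$ and $\delta M=O(L^{0.9})$, this yields

$$S(p',N)\ge(1-C\delta)S(p,N)-O(L^{0.9}).$$

For large $T$, three facts follow on $\mathcal G$:

- Any $N$ with $S(\mu,N)\ge(1+\varepsilon/2)L$ is feasible in step 2.
- If step 2 is feasible, the test in step 3 passes.
- The true cost of the chosen $N$ is at most $1+O(\delta)$ times that of any feasible allocation, because the estimated gaps have relative error $O(\delta)$.

*A cheap feasible allocation.* Apply Lemma 3 to $\mathcal A_0$ with $\eta=\varepsilon$. The resulting $\sigma_i$ lie in $\mathcal A_{-\varepsilon}$. As $\rho\downarrow0$, the compact sets

$$\Big\{\nu':|\mu_{a^*}(\nu')-\mu^*|\le\rho,\ \max_{a\ne a^*}\mu_a(\nu')\ge\mu_{a^*}(\nu')\Big\}$$

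decrease to $\mathcal A_0$. Fix $\rho>0$ for which this set is covered by the $D(\sigma_i,\gamma)$. Let $B$ be the largest of the corresponding variables from Lemma 4.

Take $N^\circ$ feasible for $V_T(-\varepsilon)$ with cost at most $V_T(-\varepsilon)+1$. Put $N_{a^*}=M$, and $N_a=\lceil N_a^\circ\rceil+m$ for other arms. These are at most $M$ for large $T$.

Consider any $\nu'$ in which $a^*$ is not optimal. If $|\mu_{a^*}(\nu')-\mu^*|>\rho$, the expression defining $S(\mu,N)$ is at least $2\rho^2M-\log2\ge2L$. Otherwise $\nu'\in D(\sigma_i,\gamma)$ for some $i$. By Lemma 4 and (3), the expression is then at least

$$I_n(\sigma_i)-B+\sum_{a\ne a^*}N_a^\circ\,kl(\mu_a,\mu_a(\sigma_i))\ge(1+\varepsilon)L-B.$$

Thus the regret on $\mathcal G\cap\{B\le\varepsilon L/2\}$ is at most $V_T(-\varepsilon)+o(L)$.

For an arbitrary source, repeat the argument with $N_a^\circ=(1+\varepsilon)L/kl(\mu_a,\mu^*-\varepsilon)$, using only $E_n\ge-\log2$. This bounds the regret on all of $\mathcal G$ by $O(L)$, and letting $\varepsilon\downarrow0$ gives $(c^*+o(1))L$. Since $\mathbb P(B>\varepsilon L/2)\to0$, the bound for forecastable sources follows. □

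The next theorem applies even to a target designed for the true source and environment.

THEOREM 3 (LOWER BOUND). *Let $\nu$ be regular with a unique best arm. For every source, every safe target and every $\varepsilon\in(0,\varepsilon_0)$, the inequality $\sum_a\Delta_aN_a(T)\ge V_T(\varepsilon)$ holds with probability tending to one. Consequently,*

$$\mathrm{Reg}_T\ge\mathbb E\,V_T(\varepsilon)-o(\log T).$$

PROOF. Apply Lemma 3 to $\mathcal A_\varepsilon$ with $\eta=\varepsilon/2$, and fix one resulting $\sigma$. In $\sigma$, arm $a^*$ has mean $\mu^*$ and gap at least $\varepsilon/2$. By Lemma 1, some source in $\sigma$ has forecasts attaining $d(P_t,\sigma)$.

Let $\mathbb Q$ be the joint law of its log and the target's play, and let $W=\log(d\mathbb P/d\mathbb Q)$. Then $W$ is a sum of $n+T$ one-step log-likelihood ratios. Each is at most $\log\Gamma$, where $\Gamma=\Gamma_\sigma$. Their conditional means sum to

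$$F=I_n(\sigma)+\sum_{a\ne a^*}N_a(T)\,kl(\mu_a,\mu_a(\sigma)).$$

For $\ell\le\log\Gamma$ and $0<\lambda\le1$,

$$e^{\lambda\ell}-1-\lambda\ell\le\lambda^2\Gamma^2(e^{-\ell}-1+\ell).$$

Indeed, both sides vanish to first order at $0$, and their second derivatives are ordered.

A log-likelihood ratio $\ell$ satisfies $\mathbb Ee^{-\ell}\le1$. With $\lambda=\varepsilon/\Gamma^2$, each step therefore satisfies $\mathbb Ee^{\lambda\ell}\le\exp(\lambda(1+\varepsilon)\mathbb E\ell)$ conditionally on the past. Iterating and applying Markov's inequality gives

$$\mathbb P\big(W>(1+\varepsilon)F+\varepsilon^2L/2\big)\le e^{-\lambda\varepsilon^2L/2}\to0.$$

Outside this event, $F<(1-\varepsilon)L$ implies $W\le(1-\varepsilon^2/2)L$. Changing measure,

$$\mathbb P(F<(1-\varepsilon)L)\le o(1)+\mathbb P(N_{a^*}(T)<T/2)+T^{1-\varepsilon^2/2}\,\mathbb Q(N_{a^*}(T)\ge T/2).$$

By safety, both probabilities on the right are $o(T^{\alpha-1})$ for every $\alpha>0$. The right side therefore tends to zero.

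With probability tending to one, the target's pull counts thus satisfy the inequality in (4) at all the finitely many $\sigma_i$. By (3), they satisfy it on all of $\mathcal A_\varepsilon$, so their cost is at least $V_T(\varepsilon)$. Taking expectations and using $V_T(\varepsilon)=O(L)$ completes the proof. □

We say that *the optimal regret is $r_T$* if every safe target has regret at least $r_T-o(L)$ and Algorithm 1 has regret at most $r_T+o(L)$.

**Remark (when the bounds meet).** For a forecastable source with $n=O(\log T)$, the optimal regret is $\mathbb EV_T(0)$. To see this, take $\nu'\in\mathcal A_{-\varepsilon}$ and $a\ne a^*$ with $\mu_a(\nu')\ge\mu^*-\varepsilon$. Reset $R(a)$ to $1$ with probability $\theta=2\varepsilon/(1-\mu^*)$. The new environment lies in $\mathcal A_\varepsilon$, and each divergence in (4) grows by at most $-\log(1-\theta)$. So an allocation of size $O(L)$ that is feasible for $\varepsilon$ becomes feasible for $-\varepsilon$ after $O(\varepsilon L)$ more pulls of each arm. The next section gives cases where the bounds meet for logs of any length.

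## 7. RESULTS FOR STANDARD SOURCES

Table 1 lists the consequences for familiar algorithms. They are proved below; we report no simulations.

| Source | Uses a hidden sensor | What its ordered log gives |
|---|---|---|
| kl-UCB, $n=\lceil T^\beta\rceil$ | no | optimal regret $(1-\beta)_+\,c^*\log T$ |
| Thompson sampling, any $n$ | no | optimal regret $c^*\log T$ |
| Contextual UCB with doubling | yes | both means identified |
| Contextual Thompson sampling | yes | only the bounds of [24] |

Table 1: The first row needs the source's rule in the library. The last two rows concern the two-context setting of Theorem 5.

### 7.1 Sources without a sensor

Call a source *blind* if $X_t$ is independent of $R_t$ given the past log, and let $p_t(a)$ be its conditional probability of pulling $a$. The target does not know that the source is blind. Put $kl_+(x,y)=kl(x,y)\mathbf 1\{x>y\}$ and

$$J_a(q)=\sum_{t\le n}kl_+\big(p_t(a)(1-\mu_a),\,1-q\big).$$

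THEOREM 4. *Let $\nu$ be regular with a unique best arm, and let the source be blind. Then*

$$V_T(\varepsilon)=\sum_{a\ne a^*}\Delta_a\frac{[(1-\varepsilon)L-J_a(\mu^*+\varepsilon)]_+}{kl(\mu_a,\mu^*+\varepsilon)}. \tag{5}$$

*(a) Suppose the source's action is a deterministic function of the past log, and this function is in the library. If $n_a$ counts its pulls of arm $a$, the optimal regret is*

$$\sum_{a\ne a^*}\Delta_a\,\mathbb E\Big[\frac{\log T}{kl(\mu_a,\mu^*)}-n_a\Big]_+. \tag{6}$$

*(b) Suppose that for each $a\ne a^*$ there is a constant $u_a<(1-\mu^*)/(1-\mu_a)$ such that, almost surely, $p_t(a)\le u_a$ for all large $t$. Then the optimal regret is $c^*\log T$, for every $n(T)$.*

PROOF. Let $q=\mu^*+\varepsilon$. If $\mu_a(\nu')\ge q$, every $Q\in C(\nu')$ has $Q(a,0)\le1-q$. Applying data processing to the cell $(a,0)$ gives $I_n(\nu')\ge J_a(q)$. Hence the allocation displayed in (5) is feasible.

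Conversely, let $\nu'$ have independent coordinates, with mean $q$ for arm $a$ and the true means elsewhere. Set $Q(a,0)=\min\{P_t(a,0),1-q\}$, and make $Q$ proportional to $P_t$ on the other cells. Then $Q(a,1)\le q$, and $KL(P_t\|Q)$ is the $t$-th term of $J_a(q)$.

A source in $\nu'$ realizes $Q$ as follows. On seeing $R(a)=y$, it pulls $a$ with probability $Q(a,y)/\nu'(R(a)=y)$. Otherwise it picks $b\ne a$ with probability proportional to $p_t(b)$. Thus $I_n(\nu')=J_a(q)$, and the constraint at $\nu'$ forces the $a$-th term of (5).

In (a), $J_a(q)=n_a\,kl(\mu_a,q)$. Apply Theorems 2 and 3 and let $\varepsilon\downarrow0$.

In (b), for small $\varepsilon>0$, only finitely many terms of $J_a(\mu^*+\varepsilon)$ are nonzero. Theorem 3 and bounded convergence give the lower bound as $\varepsilon\downarrow0$. Theorem 2 gives the upper bound. □

By (6), each logged pull replaces exactly one of the target's own. With the library of computable instruments, one safe target achieves this for all deterministic blind programs at once.

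Both kl-UCB and Thompson sampling with uniform priors satisfy $\mathbb En_a\le(1+o(1))\log n/kl(\mu_a,\mu^*)$ for $a\ne a^*$ [7, 16]. Every consistent learner obeys the matching lower bound in probability [17]. So both have $n_a/\log n\to1/kl(\mu_a,\mu^*)$ in probability. With deterministic tie-breaking, (6) gives the first row of Table 1.

Thompson sampling falls under (b). If an arm were pulled finitely often, its posterior would freeze. Every other posterior would freeze or concentrate below $1$, so the arm's selection probability would stay bounded away from zero. This contradicts the conditional Borel–Cantelli lemma. Hence all posteriors concentrate, and $p_t(a)\to0$ for $a\ne a^*$.

The two learners explore equally often. The difference is that a hidden sensor could have timed the rare random pulls of Thompson sampling, and a safe target must allow for this.

**Remark (forecastability cannot be dropped).** Fixing the coins of Thompson sampling in advance makes it a deterministic blind source. Suppose one safe target attained (6) for every coin sequence, and take $n=T$. With random coins, its realized regret would be $o(\log T)$ in probability. This contradicts Theorem 3 and (5).

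### 7.2 Sources with a sensor

Let $K=2$, and let the hidden context take each value $u\in\{1,2\}$ with positive probability. Suppose all conditional means lie in $(0,1)$ and arm $u$ is strictly better in context $u$. The source runs a separate learner in each context.

*UCB with doubling* first pulls each arm once. It then repeatedly chooses the arm maximizing $\hat\theta_a+\sqrt{2\log s/s_a}$ and keeps it until $s_a$ doubles. Here $s$, $s_a$ and $\hat\theta_a$ are the round count, pull count and sample mean within that context.

THEOREM 5. *In this setting, let $P$ be the law of one round under the optimal contextual policy.*

*(a) If the learners use Thompson sampling with uniform priors, then almost surely $\Theta=\{\nu':P\in C(\nu')\}$.*

*(b) If they use UCB with doubling, then almost surely every $\nu'\in\Theta$ has the true means.*

PROOF. (a) By the argument above, the law of $O_t$ given the source's full past converges almost surely to $P$. The forecast $P_t$ is the conditional expectation of that law given the log. Dominated convergence for conditional expectations (Hunt's lemma) gives $P_t\to P$.

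(b) By symmetry, it suffices to show $\limsup_tP_t(X_t=2)=1$. This forces $\bar p(2,1)=\mu_2$ and $\bar p(2,0)=1-\mu_2$.

For $0\le i\le j^2$, let $\tau_{j,i}$ be the time of the $(2^j+i)$-th pull of arm 1. These are stopping times of the log. Fix $\delta>0$. Consider the event that some $\tau_{j,i}$ is immediately followed by $\lfloor j/2\rfloor$ pulls of arm 2, each forecast with probability at most $1-\delta$. Its probability is at most $(j^2+1)(1-\delta)^{\lfloor j/2\rfloor}$, which is summable in $j$. It therefore suffices to show that runs of this length follow some $\tau_{j,i}$ for infinitely many $j$.

In each context both arms are pulled infinitely often, since an abandoned arm's index would diverge while the other stays bounded. The sample means thus converge. For large $s$, the worse arm is chosen only if its bonus exceeds half the gap, so its count is $O(\log s)$. When the better arm is chosen, the worse arm's bonus is at most $1+o(1)$, so its count is at least $\log s$.

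For infinitely many $j$, context 1 switches to arm 2 when its count of arm 1 reaches $2^j$. By then context 2 has occurred $O(2^j)$ times and has pulled arm 1 only $O(j)$ times. For large $j$, this moment is therefore some $\tau_{j,i}$. The previous batch was chosen at $s\ge2^{j-1}$, so the new batch lasts at least $(j-1)\log2\ge j/2$ rounds of context 1.

It remains to check that context 2 does not pull arm 1 in the next $\lfloor j/2\rfloor$ rounds. It does so only at local times $s$ within $O(\log s)$ of a power of two. The switch occurs at the $k$-th round of context 1 for some $k\in[2^j,2^j+j^2]$. For each such $k$, the number of earlier context-2 rounds is negative binomial, with mean $O(2^j)$ and atoms of size $O(2^{-j/2})$.

This number exceeds $4^j$ with probability $O(2^{-j})$. Only $O(j^3)$ integers up to $4^j$ lie within $j^2$ of a power of two. Summing over $k$, the probability of either event is $O(j^52^{-j/2})$. By the Borel–Cantelli lemma, context 2 interferes for only finitely many $j$. □

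The frequency tables of both sources converge to the same $P$, whose bounds have positive width. In case (b), the target can estimate $\mu_2$ by averaging the rewards over the runs found in the proof. Hoeffding's inequality and the same union bound show that this estimator is consistent.

## 8. BEYOND BANDITS

The closing question of [24] concerns MDPs and POMDPs. We answer a testing version of it, in which the hidden confounder is unrestricted and may even carry information about the future.

Let observations take values in a finite set, and write $\omega^t=(x_1,y_1,\dots,x_t,y_t)$. A *model* specifies the probability

$$e(\omega^t)=\prod_{s\le t}e(y_s\mid\omega^{s-1},x_s)$$

of these observations under $do(x_1,\dots,x_t)$. A *realization* of $e$ consists of a latent variable $U$ and functions $Y_t=f_t(x_1,\dots,x_t,U)$ inducing these probabilities. A source may act on $U$ and the past.

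For any law $P$ on logs of length $n$, put $\Lambda=\max_{0\le t\le n}P(\omega^t)/e(\omega^t)$, with $0/0=0$.

THEOREM 6. *Fix $P$, $e$ and $\lambda\ge1$.*

*(a) For every realization of $e$ and every source, $\Pr(\Lambda>\lambda)\le1/\lambda$.*

*(b) Some realization of $e$ and some source give a log law $Q$ such that $Q(H)\ge P(H\cap\{\Lambda\le\lambda\})/(2\lambda)$ for every event $H$.*

*Hence a test of $e$ with level $\alpha$ against all realizations and sources rejects under $P$ with probability at most $P(\Lambda>\lambda)+2\lambda\alpha$.*

PROOF. (a) If the log begins with $\omega^t$, then intervening with its actions would produce its observations. Hence $\Pr(\omega^t)\le e(\omega^t)$, which is the sequential natural bound [19, 25]. Sum this over the prefixes at which $P/e$ first exceeds $\lambda$. Their $P$-probabilities sum to at most $1$.

(b) Let $G=\{\Lambda\le\lambda\}$, and let $Q_0(\omega^t)=K^{-t}e(\omega^t)$ be the law of uniformly random play. Define

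$$Q=\frac{P(\,\cdot\cap G)}{2\lambda}+\Big(1-\frac{P(G)}{2\lambda}\Big)Q_0 .$$

Each summand gives $\omega^t$ mass at most $e(\omega^t)/2$ for $t\ge1$, so $Q(\omega^t)\le e(\omega^t)$.

Let $U$ contain a script drawn from $Q$ and independent noise. The source plays the script's actions. While the actions agree with the script, the environment returns the script's observations. From the first disagreement on, it draws $y_t$ with probability

$$\frac{e(\omega^t)-Q(\omega^t)}{e(\omega^{t-1})-Q(\omega^{t-1},x_t)}.$$

The numerators are nonnegative and sum over $y_t$ to the denominator. Any draw will do when the denominator is zero.

Under $do(x_1,\dots,x_t)$, induction shows that the denominator is the probability of observing $y_1,\dots,y_{t-1}$ and disagreeing with the script by round $t$. So $y_1,\dots,y_t$ has probability $Q(\omega^t)+(e(\omega^t)-Q(\omega^t))=e(\omega^t)$, as required. □

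The statistic has a simple reading:

$$\log\frac{P(\omega^t)}{e(\omega^t)}=\sum_{s\le t}\log\frac{P(y_s\mid\omega^{s-1},x_s)}{e(y_s\mid\omega^{s-1},x_s)}-\sum_{s\le t}\log\frac1{P(x_s\mid\omega^{s-1})}.$$

The first sum is the evidence one would compute by ignoring confounding. The second is the code length of the source's actions. A one-step inequality with this penalty appears in [14]. Theorem 6 shows that the penalty is essentially the exact price of confounding for a whole trajectory. It vanishes when the source is a deterministic function of the observed history.

## 9. CONCLUSION

We found the sharp causal bounds carried by the ordered log of an adaptive agent in a Bernoulli bandit. For forecastable sources, we also determined the first-order regret of transfer, up to a perturbation that disappears for logs of length $O(\log T)$ and for the blind learners in Table 1. Predictable exploration can be verified and reused in full, while sufficiently rare random exploration cannot.

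The bandit results rely on i.i.d. rounds and do not resolve terms of order $o(\log T)$. With an infinite library, Algorithm 1 is an information-theoretic construction. Efficient libraries for broad classes of contextual learners remain to be found. A regret theory built on Theorem 6 for MDPs and POMDPs is also open.
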